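# Minimax Rates for Selectively Private Federated Learning of High-dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ clients whose vector autoregressions share a low-rank transition matrix and whose innovations must be protected on a set of sensitive coordinates. Chen and Zhu (2026) bounded the error of a noisy gradient method for this problem. We improve both the privacy term and the heterogeneity term of their bound, using protocols that need no initial estimate and no signal condition and that are private on every dataset. A lower bound for arbitrary interactive protocols shows that, for a fixed lag order, the new rate is minimax up to logarithms in the dimension, the rank, the number of sensitive coordinates, the privacy budget and all local sample sizes. With a bounded number of sensitive coordinates and a fixed budget, privacy costs only a logarithmic factor, even when every local series is far shorter than its dimension.

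## 1 Introduction

Regional economic series are often short, high-dimensional and partly confidential. Chen and Zhu (2026) model them by $d$-dimensional vector autoregressions (VARs) of order $p$. The transition matrix of client $k$ is $A_0+\Delta_k$, where $A_0$ has rank $r$ and $\Delta_k$ is weakly sparse with operator norm at most $\zeta$. They ask for $(\varepsilon,\delta)$-differential privacy (DP) with respect to the coordinates $\mathcal I\subset[d]$ of one innovation, whose effect propagates through the later observations.

Let $T$ be the total sample size and $\mu=\varepsilon/\sqrt{2\log(1.25/\delta)}$. When the spectral constants and $\sigma_r(A_0)+\zeta$ are of order one, their Theorem 1 bounds the Frobenius error for $A_0$, up to an iterated logarithm, by

$$
\sqrt{\frac{rpd}{T}}+\sqrt r\,K\zeta+\frac{\Gamma\, rp^2d\sqrt K\log T}{\mu T},\qquad \Gamma^2\asymp|\mathcal I|+\log T. \tag{1}
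$$

Their method needs a starting point within a small multiple of $\sigma_r(A_0)$ of the truth. Its privacy is proved on a high-probability event, on which the data are bounded and the innovation changes by at most $\Gamma$. No lower bound is given.

Fan et al. (2026) later obtained pooled rates for federated VARs under a restriction on how often the clients' supports overlap. Their subject is identification, not privacy. Federated privacy rates are known for independent records that may be replaced arbitrarily (Cai et al., 2024; Li et al., 2024; Auddy, Peng and Paul, 2026), and Zha (2024) treats private low-rank regression with a trusted curator. For scalar Gaussian series under local privacy, Issartel et al. (2026) prove an $\varepsilon^{-4}$ cost. These results do not describe the present situation, in which the protected change can be much smaller than an observation.

This paper makes three contributions.

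(i) We give a one-round protocol, private on every dataset, with error of order

$$
\sqrt{\frac{rpd}{T}}+\sqrt r\,\zeta+\frac{\Gamma\sqrt{rpd}}{\mu T}\sqrt{\min\{Kpd,\;T+K\Gamma^2/\mu^2\}}. \tag{2}
$$

The heterogeneity term is $K$ times smaller than in (1). The privacy term is at least $p\sqrt r\log T$ times smaller, with a further polynomial gain for short series.

(ii) For fixed $p$, an interactive protocol replaces the leading $\Gamma$ in (2) by $\sqrt r$, at the price of logarithms.

(iii) We prove that the better of these two protocols is minimax optimal up to logarithms. We also show that a bound of order (1) is unattainable if no limit $\Gamma$ is placed on the change of the innovation.

Several ingredients come from earlier work.

- Adjacency of bounded size appears in Chatzikokolakis et al. (2013) and Le Ny and Pappas (2014).
- Our messages build on noisy second moments (Dwork et al., 2014), noisy Fourier coefficients (Rastogi and Nath, 2010), noisy batch sums and products with a privatized factor (Chakraborty et al., 2025; Butucea et al., 2025; Auddy, Cai and Chakraborty, 2026).
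- The interactive protocol uses the noisy power method (Hardt and Price, 2014). Its analysis borrows backward matrix products from streaming PCA (Jain et al., 2016) and the fact that privacy permits data reuse (Dwork et al., 2015).
- The lower bound follows the Fisher information approach of Barnes et al. (2020) and Cai et al. (2024), and is related to the score attack (Cai et al., 2023). Resampling a whole record is not a permitted change here. We replace it by a small Gaussian rotation, applied once to the response and once to the regressors.

Section 2 describes the model and the messages, and Section 3 gives the algorithms. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\sigma_j$ for the $j$-th singular value and $\dagger$ for the conjugate transpose. The map $\mathrm{SVD}_r$ is a best rank-$r$ approximation, and $\mathrm{clip}_R$ is the projection onto the centered ball of radius $R$.

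## 2 Methodology

### 2.1 Model Setting

Client $k\in[K]$ observes $y_{k,1-p},\dots,y_{k,T_k}\in\mathbb R^d$ from the stationary model

$$
y_{k,t}=(A_0+\Delta_k)x_{k,t}+\epsilon_{k,t},\qquad x_{k,t}=(y_{k,t-1}^\top,\dots,y_{k,t-p}^\top)^\top .
$$

Put $z_{k,t}=(y_{k,t}^\top,x_{k,t}^\top)^\top$ and $G_{k,h}=\mathbb E\,y_{k,t}y_{k,t-h}^\top$. A known constant $L\ge2$ controls stability and tails, as specified in Section 4. Let

$$T=\sum_kT_k,\qquad \ell=\log(Tpd),\qquad \tau=\Gamma/\mu .$$

Throughout we assume

$$d\ge 2\vee\ell,\quad 1\le r\le d,\quad T_k\ge p,\quad \Gamma^2\ge\ell,\quad 1/T\le\varepsilon<1,\quad 0<\delta\le1/2,\quad \mathcal I\ne\emptyset .$$

In particular $\mu\le1\le\tau$. The radius in (1) is covered, because $\ell\asymp\log T$ once $T\ge pd$.

Our rates are expressed through the effective sample sizes

$$
N_k(a,\mu)=\frac{T_k^2}{T_k+a\mu^{-2}\min\{pd,\;T_k+\Gamma^2\mu^{-2}\}},\qquad N(a,\mu)=\sum_kN_k(a,\mu). \tag{3}
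$$

The one-round protocol uses $a=\Gamma^2$ and the interactive protocol uses $a=r$. In both, we abbreviate to $N_k$ and $N$ and use the weights $w_k=N_k/N$. Client $k$ is called *long* if $T_k+\tau^2\ge pd$ and *short* otherwise.

In the messages below, $W$, $\eta$ and $\eta'$ have independent standard normal entries and are drawn afresh. The clipping levels $R_i$ and noise scales $v_i$ are given in Section 3.2.

### 2.2 Federated Learning in One Round

Each client estimates $G_{k,0},\dots,G_{k,p}$. A long client sets $\bar y_{k,t}=\mathrm{clip}_{R_0}(y_{k,t})$ and sends

$$
\widehat G_{k,h}=\frac1{T_k}\Big(\sum_{t=1}^{T_k}\bar y_{k,t}\bar y_{k,t-h}^\top+2LR_0\sqrt{p+1}\,\tau W_{k,h}\Big). \tag{4}
$$

For a short client this adds too much noise, since the sensitivity of a quadratic statistic grows with $\sqrt d$. That of a linear statistic does not. The client therefore folds its series onto a cycle of length $J_k=\lceil T_k/\tau^2\rceil$. It draws $\theta_k$ uniformly from $[0,2\pi)$ and forms

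$$
f_{k,a}=\sum_{\substack{1-p\le t\le T_k\\ t\equiv a \bmod J_k}}e^{-it\theta_k}y_{k,t}+L\tau(\eta_{k,a}+i\eta'_{k,a}),\qquad a\in\mathbb Z/J_k\mathbb Z .
$$

It then sends

$$
\widehat G_{k,h}=\frac{e^{ih\theta_k}}{T_k+p-h}\Big(\sum_af_{k,a+h}f_{k,a}^\dagger-2L^2\tau^2J_k\,\mathbf 1\{J_k\text{ divides }h\}\,I\Big). \tag{5}
$$

Folding lets about $\tau^2$ observations share one noise vector. The random frequency cancels, on average, the lags that folding confounds.

### 2.3 Federated Learning with Interaction

The server makes $Q$ adaptive queries, each a unit vector $x\in\mathbb R^{(p+1)d}$. Given a query, put $a_t=\mathrm{clip}_{R_1}(x^\top z_{k,t})$ and $\bar z_t=\mathrm{clip}_{R_0}(z_{k,t})$.

A short client replies to only one query, whose index $j_k$ is drawn in advance, publicly and uniformly from $[Q]$. A long client replies to every query. The replies are, respectively,

$$
\frac1{T_k}\Big(\sum_{t=1}^{T_k}\mathrm{clip}_{R_2}(a_t+v_1\eta_t)\,\bar z_t+v_2W\Big)
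\quad\text{and}\quad
\frac1{T_k}\Big(\sum_{t=1}^{T_k}a_t\bar z_t+v_3W\Big). \tag{6}
$$

The *answer* to query $j$ is the sum of the replies with weights $w_{kj}$. Here $w_{kj}=Qw_k\mathbf 1\{j=j_k\}$ for short clients and $w_{kj}=w_k$ for long clients. The first $d$ coordinates of an answer form its upper block, and the other $pd$ form its lower block.

## 3 Implementation Issues

### 3.1 Algorithms

For $d\times d$ matrices $E_0,\dots,E_p$, let $\mathcal T(E_0,\dots,E_p)$ be the Hermitian block Toeplitz matrix with block $E_{j-i}$ in position $(i,j)$ for $0\le i<j\le p$, and with diagonal blocks $(E_0+E_0^\dagger)/2$.

**Algorithm 1 (one round).**

1. Collect (4) and (5). Set $\widehat G_h=\sum_kw_k\widehat G_{k,h}$ and $\widehat S=\mathrm{Re}\,\mathcal T(\widehat G_0,\dots,\widehat G_p)$.
2. Let $\widehat C$ be the upper right $d\times pd$ block of $\widehat S$, and $\widehat\Sigma$ its lower right $pd\times pd$ block.
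3. Output $\widehat A_0=\mathrm{SVD}_r(\widehat C\widehat\Sigma^{-1})$, or $0$ if $\widehat\Sigma$ is singular.

**Algorithm 2 (interactive).** Start with $P=0$.

1. Repeat the following search $\min\{rn_0,d\}$ times.
   - Make $n_0$ runs. Each run draws $x_0$ uniformly from the unit sphere of $\mathbb R^{pd}$ and takes steps $i=1,\dots,2n_0$.
   - For odd $i$, query $(0,x_{i-1})$ and multiply the upper block of the answer by $I-P$. For even $i$, query $(x_{i-1},0)$ and take the lower block. Write the result as $\nu_ix_i$, with $\nu_i\ge0$ and $\|x_i\|=1$.
   - Among all odd steps of all runs, let $u$ be the $x_i$ with the largest $\nu_i$. Store $u$ and replace $P$ by $P+uu^\top$.
2. For each stored $u$, let $c_u$ be the lower block of the answer to $(u,0)$. Starting from $b=0$, repeat $n_0$ times
$$b\leftarrow b+L^{-3}(c_u-\|b\|\,o),$$
where $o$ is the lower block of the answer to $(0,b/\|b\|)$. Call the result $b_u$.
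3. Output $\widehat A_0=\mathrm{SVD}_r(\sum_uub_u^\top)$.

A zero vector is normalized to any unit vector of the relevant subspace.

### 3.2 Tuning Parameter Selection

Algorithm 1 needs only $R_0=C\sqrt d$. Algorithm 2 uses $n_0=\lceil C\ell\rceil$, so that $Q\lesssim r\ell^3$, together with

$$
R_0=C\sqrt d,\quad R_1=C\sqrt\ell,\quad v_1=\frac{C\ell}{\mu},\quad R_2=C\sqrt\ell\,v_1,\quad v_2=CR_2\tau,\quad v_3=\frac{C\ell R_0R_1\sqrt Q}{\mu}.
$$

The constants are taken large enough, in this order. They depend only on $L$ in Algorithm 1 and only on $(L,p)$ in Algorithm 2. Neither algorithm uses $\zeta$, the sparsity level or the singular values of $A_0$.

## 4 Theoretical Analysis

For $A=[A_1,\dots,A_p]$, let $\mathcal A(z)=I-\sum_jA_jz^j$ and $\mathcal A(z)^{-1}=\sum_{h\ge0}\Psi_hz^h$, with $\Psi_h=0$ for $h<0$.

**Assumption 1 (Structure).** $\mathrm{rank}(A_0)\le r$. For some $q\in[0,1)$ and $\zeta>0$ with $\zeta^q\le s_q$, every $\Delta_k$ satisfies $\|\Delta_k\|\le\zeta$ and $\sum_{ij}|(\Delta_k)_{ij}|^q\le s_q$.

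**Assumption 2 (Stability).** For each $A=A_0+\Delta_k$, $\mathcal A(z)$ is invertible for $|z|\le1$, $\sum_h\|\Psi_h\|\le L$ and $\max_{|z|=1}\|\mathcal A(z)\|\le L$.

**Assumption 3 (Innovations).** $\epsilon_{k,t}=\Sigma_{\epsilon,k}^{1/2}\xi_{k,t}$, where $L^{-1}I\preceq\Sigma_{\epsilon,k}\preceq LI$. The $\xi_{k,t}$ are i.i.d., with independent, centered, unit-variance, $L^2$-sub-Gaussian coordinates.

Call this class $\mathcal P$. It is the model of Chen and Zhu (2026), with the spectral constants collected in $L$. Their sensitivity bound treats a geometric decay rate of $\|\Psi_h\|$ as a constant, which implies the summability in Assumption 2. The condition $\zeta^q\le s_q$ loses no generality: for $q>0$ we have $\|\Delta_k\|\le s_q^{1/q}$, and for $q=0$ it says $s_0\ge1$. Heterogeneity enters through

$$
H=\min\{\sqrt r\,\zeta,\ \sqrt{s_q}\,\zeta^{1-q/2}\}.
$$

### 4.1 Federated Error Bounds

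Two laws are *$(\varepsilon,\delta)$-close* if each gives every event a probability of at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 1 (Neighbors).** Two series are $\Gamma$-neighbors if $y'_t-y_t=\Psi_{t-t_0}v$ at all observed times. Here $t_0\in\mathbb Z$, the vector $v$ is supported on $\mathcal I$ with $\|v\|\le\Gamma$, and $(\Psi_h)$ belongs to any transition matrix that a client may have in $\mathcal P$.

**Definition 2 (Selective federated DP).** A protocol has finitely many rounds. In each round a client posts a message computed from its own series, its private randomness and the public transcript. Public randomness is part of the transcript. The protocol is *$(\varepsilon,\delta,\Gamma)$-private* if, for all values of all series, replacing one client's series by a $\Gamma$-neighbor gives $(\varepsilon,\delta)$-close laws of the transcript.

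All matrices of the class appear in Definition 1 because a protocol does not know the true one. At the radius in (1), Definition 2 is stronger than the guarantee proved by Chen and Zhu (2026). It has no exceptional datasets, and it also protects the pre-sample innovations.

**Theorem 1 (One round).** *Algorithm 1 is $(\varepsilon,\delta,\Gamma)$-private. Let $N=N(\Gamma^2,\mu)$. There is $C=C(L)$ such that, under Assumptions 1–3 and $N\ge Cpd$, with probability at least $1-1/(Tpd)$,*

$$
\|\widehat A_0-A_0\|_{\rm F}\le C\Big(\sqrt{\frac{rpd}{N}}+H\Big),\qquad
\|\widehat A_0-A_0\|\le C\Big(\sqrt{\frac{pd}{N}}+\zeta\Big).
$$

By the Cauchy–Schwarz inequality,

$$\frac1{N(a,\mu)}\le\frac1T+\frac{a\min\{Kpd,\;T+K\tau^2\}}{\mu^2T^2},$$

so Theorem 1 implies (2). The three terms compare with (1) as follows.

(i) *Statistical error.* It is unchanged.

(ii) *Heterogeneity error.* The factor $K$ is removed. Theorem 2 of Chen and Zhu (2026) removes it only when every $T_k\gtrsim p^2d$.

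(iii) *Privacy error.* We always have $N\ge T/(1+\tau^2+\tau^4)$. For bounded $|\mathcal I|$ and fixed $\varepsilon$, privacy thus costs only logarithmic factors. The bound (1) gives this conclusion only when $T/K\gtrsim rp^3d$.

**Theorem 2 (Interaction).** *Let $\Gamma\le Tpd$. Algorithm 2 is $(\varepsilon,\delta,\Gamma)$-private. Let $N=N(r,\mu)$. There is $C=C(L,p)$ such that, under Assumptions 1–3 and $N\ge C\ell^7d$, with probability at least $1-1/(Tpd)$,*

$$
\|\widehat A_0-A_0\|_{\rm F}\le C\Big(\ell^{9/2}\sqrt{\frac{rd}{N}}+H\Big).
$$

### 4.2 Minimax Lower Bounds

Let $\mathcal R=\inf\sup_{\mathcal P}\mathbb E\|\widehat A_0-A_0\|_{\rm F}^2$. The infimum is over all $(\varepsilon,\delta,\Gamma)$-private protocols and all estimators computed from the transcript.

**Theorem 3 (Lower bound).** *Let $\Gamma^2\le d$, $\zeta\le1/2$ and $\delta\le(Tpd)^{-10}$. For an absolute constant $c>0$,*

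$$
\mathcal R\ge c\Big(\frac{rpd}{N(\Gamma^2\wedge r,\varepsilon)+p^2d}+H^2\Big).
$$

*If only innovations with $t_0\ge1$ are protected, the bound holds with $Kp$ added to the denominator.*

When $\Gamma^2\le r$ and $N\gtrsim p^2d$, the Frobenius bound in Theorem 1 is therefore sharp up to a factor $\log(1/\delta)$, including its dependence on $p$. For fixed $p$ we obtain the rate in every regime.

**Corollary 1 (Minimax rate).** *Fix $p$ and $L$. Let $\Gamma\le Tpd$, $\zeta\le1/2$ and $\delta\le(Tpd)^{-10}$. Up to powers of $\log(1/\delta)$,*

$$
\mathcal R\asymp\min\Bigg\{r,\ rd\Bigg(\sum_{k=1}^K\frac{T_k^2}{T_k+(\Gamma^2\wedge r)\,\varepsilon^{-2}\min\{d,\;T_k+\Gamma^2\varepsilon^{-2}\}}\Bigg)^{-1}\Bigg\}+H^2 .
$$

For example, take $T_k=n$, $m=|\mathcal I|$ and the radius in (1). Ignoring logarithms, privacy multiplies the non-private risk $rd/T$ by the following factor.

| Regime | Factor |
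|---|---|
| $n+m/\varepsilon^2\ge d$ | $1+(m\wedge r)\,d/(n\varepsilon^2)$ |
| $m/\varepsilon^2\le n\le d$ | $(m\wedge r)/\varepsilon^2$ |
| $n\le m/\varepsilon^2\le d$ | $(m\wedge r)\,m/(n\varepsilon^4)$ |

The definition of neighbors in Chen and Zhu (2026) has no radius; the radius enters through their high-probability event. The next result shows that it cannot be dispensed with.

**Proposition 1 (Unbounded changes).** *Let $p=1$, $q>0$, $\max_kT_k\le d/2$ and $\delta\le(Td)^{-10}$. If $\Gamma=\infty$, then $\mathcal R\ge c\,rd/(K+d)$, even when only innovations with $t_0\ge1$ are protected.*

Suppose $T_k\asymp d\le K$, $\zeta\le K^{-2}$, and $r$, $|\mathcal I|$ and $\varepsilon$ are fixed. Then this lower bound has order $d/K$, while the square of (1) has order $1/K$ up to logarithms.

## 5 Conclusion and Discussion

The cost of selective privacy has three regimes, and its leading factor is the smaller of the rank and the number of sensitive coordinates. The personalization step of Chen and Zhu (2026) is local, and its error bound depends on the first stage only through $\|\widehat A_0-A_0\|_{\rm F}$. Either of our estimators can be used in that step.

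We have not optimized the logarithms or the dependence on $L$. The sharp dependence on a growing $p$ when $\Gamma^2\gg r$ remains open, as does the number of rounds needed in that case.

# Appendix

## S.1 Notation and Preliminaries

Constants $c,C$ may change from line to line and have the dependence stated in the result being proved. "With high probability" (w.h.p.) means with failure probability at most $e^{-C'\ell}$, where $C'$ can be made as large as needed by enlarging the other constants. Every union bound below is over a number of events polynomial in $Tpd$.

**Population quantities.** Assumptions 2 and 3 have three consequences:

- the map $(\xi_{k,t})_t\mapsto(y_{k,t})_t$ has $\ell_2$ operator norm at most $L^{3/2}$;
- $\sum_{h\in\mathbb Z}\|G_{k,h}\|\le L^3$;
- the eigenvalues of $\mathcal A^{-1}\Sigma_{\epsilon,k}(\mathcal A^{-1})^\dagger$ on the unit circle, and hence those of $S_k=\mathbb Ez_{k,t}z_{k,t}^\top$, lie in $[L^{-3},L^3]$.

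In particular, $x^\top z_{k,t}$ is $C$-sub-Gaussian for each fixed unit $x$. Since $\ell\le d$, w.h.p. no clipping at level $R_0$ occurs in either algorithm.

Let $\bar S=\sum_kw_kS_k$, with upper right block $\bar C$ and lower right block $\bar\Sigma$. Put $\Sigma_k=\mathbb Ex_{k,t}x_{k,t}^\top$ and $\bar A=\bar C\bar\Sigma^{-1}$. Then

$$\bar A-A_0=\sum_kw_k\Delta_k\Sigma_k\bar\Sigma^{-1}.$$

This matrix has operator norm at most $C\zeta$. Since $\|\Delta_k\|_{\rm F}^2\le s_q\zeta^{2-q}$, its Frobenius norm is at most $C\sqrt{s_q}\,\zeta^{1-q/2}$.

**Rank truncation.** Define the norm

$$\|E\|_{(r)}=\sup\{\langle E,D\rangle:\mathrm{rank}\,D\le2r,\ \|D\|_{\rm F}\le1\}\le\min\{\|E\|_{\rm F},\sqrt{2r}\|E\|\}.$$

The preceding bounds and Weyl's inequality give

$$
\|\bar A-A_0\|_{(r)}\le CH,\qquad \sigma_{2r+1}(\bar C)\le C\sigma_{r+1}(\bar A-A_0)\le CH/\sqrt r. \tag{S1}
$$

For $D=\mathrm{SVD}_r(A_0+E)-A_0$, the matrix $D-E$ is no larger than $E$ in Frobenius norm and in operator norm. Thus $\|D\|_{\rm F}^2\le2\langle D,E\rangle$, and

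$$
\|D\|_{\rm F}\le2\|E\|_{(r)},\qquad\|D\|\le2\|E\|. \tag{S2}
$$

**Propagation.** Neighbors satisfy

$$\sum_t\|y_t-y_t'\|\le L\Gamma. \tag{S3}$$

We also have $\|\Psi_h\|\le C\vartheta^h$, with $C$ and $\vartheta<1$ depending only on $(L,p)$. To see this, note that $\|A_j\|\le L$. The noiseless solution started from $y_{-1},\dots,y_{-p}$ is the response to the inputs $\sum_{j>i}A_jy_{i-j}$ at times $i=0,\dots,p-1$. So the companion matrix $\Phi$ satisfies $\sum_h\|\Phi^h\|\le C$. Hence $\|\Phi^h\|\le1/2$ for some $h\le2C$, and submultiplicativity gives the claim.

**Matrix Bernstein inequality** (Tropp, 2012). Let $Z_k$ be independent centered matrices with at most $2pd$ rows and columns. Suppose $\|Z_k\|\le b$, and both $\sum_k\mathbb EZ_kZ_k^\dagger$ and $\sum_k\mathbb EZ_k^\dagger Z_k$ have norm at most $v$. Then w.h.p. $\|\sum_kZ_k\|\le C(\sqrt{v\ell}+b\ell)$.

## S.2 Primary Lemmas

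Lemma 1 collects known facts on Gaussian differential privacy (GDP) from Dong et al. (2022) and Dwork and Roth (2014, Theorem A.1). Lemmas 2–4 are standard tools. Lemma 5 is the main step of the lower bound.

**Lemma 1.** Adding $\mathcal N(0,v^2I)$ to a statistic of Euclidean sensitivity $D$ is $(D/v)$-GDP. Under adaptive composition, the squares of the GDP parameters add. The output laws $\mathbb P,\mathbb P'$ of a $\mu$-GDP mechanism on two adjacent inputs are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under one Markov kernel. For our $\mu$ they are therefore $(\varepsilon,\delta)$-close, and by Cauchy–Schwarz $\mathbb P(E)\le\{e^{\mu^2}\mathbb P'(E)\}^{1/2}$.

**Lemma 2.** Let $\xi$ have independent, centered, $C$-sub-Gaussian coordinates. Let a finite family $(Y_a)$ in $\mathbb C^d$ be the image of $\xi$ under a linear map of norm at most $C$. For any fixed matrix $\Omega$ and $u>0$, with probability at least $1-e^{-u}$,

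$$
\Big\|\sum_{a,b}\Omega_{ab}(Y_aY_b^\dagger-\mathbb EY_aY_b^\dagger)\Big\|\le C'\big(\|\Omega\|_{\rm F}\sqrt{d+u}+\|\Omega\|(d+u)\big).
$$

**Lemma 3.** $\|\mathcal T(E_0,\dots,E_p)\|\le6\max_\omega\|\sum_{h=0}^pE_he^{ih\omega}\|$, where $\omega$ ranges over $8p$ equally spaced points of the circle.

**Lemma 4.** If $\mathbb P_0$ and $\mathbb P_1$ are $(\varepsilon',\delta')$-close, then for every square-integrable $F$,

$$
|\mathbb E_1F-\mathbb E_0F|\le(e^{\varepsilon'}-1)\mathbb E_0|F|+\sqrt{\delta'\,\mathbb E_0F^2}+\sqrt{\delta'\,\mathbb E_1F^2}.
$$

**Lemma 5.** Let $\xi\sim\mathcal N(0,I_a)$ be independent of $V$, and let $M$ be drawn from a kernel with input $(\xi,V)$. Suppose that shifting $\xi$ by any vector of norm at most $\Gamma$ gives $(5\varepsilon,Ce^{-10\ell})$-close laws of $M$. Let $\phi(\xi,V,M)$ be the gradient in $\xi$ of a smooth convex function, with $\|\phi\|\le b(V,M)$ and $\mathrm{div}_\xi\,\phi\le\gamma(V,M)$. Then, with $\beta_a=1+\sqrt a/\Gamma$,

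$$
\mathbb E\,\xi^\top\phi(\xi,V,M)\le C'\big\{\mathbb E\gamma+\varepsilon\beta_a\mathbb Eb+ae^{-5\ell}(\mathbb Eb^4)^{1/4}\big\}.
$$

## S.3 Proofs of Main Results

### Proof of Theorem 1

**Part I (Privacy).** Clipping is a contraction. By (S3), each of the $p+1$ sums in (4) has Frobenius sensitivity at most $2R_0L\Gamma$. For every $\theta_k$, the vector of folded sums has sensitivity at most $L\Gamma$. Each client's message is therefore $\mu$-GDP, and Lemma 1 applies.

For the error bound, fix a grid point $\omega$ of Lemma 3. We show that w.h.p.

$$
\Big\|\sum_kw_k\sum_{h=0}^pe^{ih\omega}(\widehat G_{k,h}-G_{k,h})\Big\|\le C\sqrt{pd/N}. \tag{S4}
$$

**Part II (Long clients).** W.h.p. there is no clipping. The sampling error then has the form in Lemma 2, with entries $w_ke^{ih\omega}/T_k$ on $p+1$ diagonals. Since $N_k\le T_k$, we have $\|\Omega\|_{\rm F}^2\le2p/N$ and $\|\Omega\|\le2p/N$. So this error is w.h.p. at most $C\sqrt{pd/N}$.

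The real and imaginary parts of the added noise each have i.i.d. Gaussian entries. Their variance is at most

$$Cp\sum_{k\text{ long}} \frac{w_k^2\,pd\,\tau^2}{T_k^2}\le Cp\sum_k\frac{w_k^2}{N_k}=\frac{Cp}N .$$

Hence the noise also has norm at most $C\sqrt{pd/N}$ w.h.p.

**Part III (Short clients).** From (3), $T_k<pd$ and $\ell\le\tau^2\wedge d$, we obtain

$$
N_k\le T_k/\tau^2\le J_k,\qquad J_k\tau^4\le T_k^2/N_k,\qquad \ell(J_k+p)\le Cpd. \tag{S5}
$$

Expanding (5) gives

$$
\mathbb E(\widehat G_{k,h}\mid\theta_k)=\sum_{l\in\mathbb Z}\frac{(T_k+p-|h+lJ_k|)_+}{T_k+p-h}\,G_{k,h+lJ_k}\,e^{-ilJ_k\theta_k}.
$$

The term $l=0$ is $G_{k,h}$. So the conditional mean of client $k$'s summand in (S4) is

$$Z_k=w_k\sum_{l\ne0}D_le^{-ilJ_k\theta_k},\qquad \|D_l\|\le2\sum_{h=0}^p\|G_{k,h+lJ_k}\|.$$

Thus $\max_l\|D_l\|\le C$ and $\sum_l\|D_l\|\le C(1+p/J_k)$. The $Z_k$ are independent and centered, and by (S5)

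$$\|Z_k\|\le C(J_k+p)/N\le Cpd/(\ell N).$$

By orthogonality of the exponentials, $\mathbb EZ_kZ_k^\dagger$ and $\mathbb EZ_k^\dagger Z_k$ have norm at most $w_k^2\sum_l\|D_l\|^2\le Cw_k\,pd/(\ell N)$. Matrix Bernstein gives $\|\sum_kZ_k\|\le C\sqrt{pd/N}$ w.h.p.

Next condition on all $\theta_k$. Folding has operator norm $\lceil(T_k+p)/J_k\rceil^{1/2}\le\sqrt3\,\tau$, so Lemma 2 applies to the family $(f_{k,a}/\tau)$. The matrix $\Omega$ is block diagonal, with blocks

$$
\Omega_k=\tau^2w_k\sum_{h=0}^pc_h\mathsf S^h,\qquad c_h=\frac{e^{ih(\theta_k+\omega)}}{T_k+p-h},
$$

where $\mathsf S$ is the cyclic shift of order $J_k$. By (S5), $\|\Omega\|\le2p/N$. Moreover,

$$\|\Omega_k\|_{\rm F}^2=J_k\tau^4w_k^2\sum_a\Big|\sum_{h\equiv a}c_h\Big|^2 .$$

By (S5), this has mean at most $2pw_k/N$ over $\theta_k$, and it never exceeds $2p(J_k+p)/N^2$. The scalar Bernstein inequality and $N\ge pd$ give, w.h.p.,

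$$\|\Omega\|_{\rm F}^2\le C(p/N+p^2d/N^2)\le Cp/N .$$

Lemma 2 now bounds the fluctuation around the conditional mean by $C\sqrt{pd/N}$. This proves (S4).

**Part IV (Final bound).** Lemma 3 gives $\|\widehat S-\bar S\|\le C\sqrt{pd/N}$. For $N/(pd)$ large enough, $\widehat\Sigma\succeq I/(2L^3)$. Then

$$\widehat C\widehat\Sigma^{-1}-\bar A=\{\widehat C-\bar C-\bar A(\widehat\Sigma-\bar\Sigma)\}\widehat\Sigma^{-1}$$

has norm at most $C\sqrt{pd/N}$. Both claims follow from (S1), (S2) and $\|\bar A-A_0\|\le C\zeta$. ∎

### Proof of Theorem 2

**Part I (Privacy).** Let $b_0=\lceil C\ell\rceil$. Call two sequences $(z_t),(z'_t)$ *adjacent* if they agree before some time $t_1$ and $\sum_{t>t_1+b_0}\|z_t-z'_t\|\le1$. By geometric decay and $\Gamma\le e^\ell$, all $\Gamma$-neighbors are adjacent.

For adjacent sequences, $\sum_ta_t\bar z_t$ changes by at most $2(b_0+1)R_0R_1+R_0+R_1$. So the $Q$ replies of a long client are jointly $\mu$-GDP, even for adjacency.

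For a short client, the vector $(a_t)_t$ has sensitivity at most $C\ell$. Releasing $(a_t+v_1\eta_t)_t$ would thus be $(\mu/\sqrt2)$-GDP. Given this vector, the first sum in (6) has sensitivity at most $R_2(p+1)L\Gamma$ by (S3), so the reply is $(\mu/\sqrt2)$-GDP. Composition gives $\mu$-GDP.

**Part II (Clipping is inactive).** We show that w.h.p. $|x^\top z_{k,t}|\le R_1$ for every $t$ and every query $x$ to which client $k$ replies. For a short client, the query is independent of its series given the indices $(j_k)$, and sub-Gaussianity suffices.

For a long client, fix $t$ and the index of the query. Resample the client's innovations at times $t-b_1,\dots,t$, where $b_1=\lceil C\ell\rceil$. Let $x'$ be the query produced when the protocol is run on the resampled series.

The vector $x'$ is independent of the original innovations at these times. The part of $z_{k,t}$ due to earlier innovations has second moment at most $Cd\vartheta^{2b_1}$, so its norm is w.h.p. at most $1$. Hence $|x'^\top z_{k,t}|\le R_1$ w.h.p.

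W.h.p. the original and resampled innovations in the window have norm at most $C\sqrt d$. The two sequences are then adjacent, provided $b_0$ is large enough. Conditioning on all series and using Part I, Lemma 1 and Jensen's inequality,

$$
\mathbb P(|x^\top z_{k,t}|>R_1)\le\mathbb P(\text{not adjacent})+\{e\,\mathbb P(|x'^\top z_{k,t}|>R_1)\}^{1/2}.
$$

This proves the claim. Clipping at $R_2$ is also inactive w.h.p.

The algorithm therefore coincides w.h.p. with the version that uses the same randomness and never clips. We analyze that version from now on.

**Part III (Accuracy of the answers).** The answer to the $j$-th query $x$ is $\widehat S_jx+g_j$, where

$$\widehat S_j=\sum_k\frac{w_{kj}}{T_k}\sum_tz_{k,t}z_{k,t}^\top .$$

Given the data and $(j_k)$, the $g_j$ are independent centered Gaussian vectors that do not depend on the queries. Their covariances are

$$
\sum_{k\text{ short}}\frac{w_{kj}^2}{T_k^2}\Big(v_1^2\sum_tz_{k,t}z_{k,t}^\top+v_2^2I\Big)+\sum_{k\text{ long}}\frac{w_k^2v_3^2}{T_k^2}I. \tag{S6}
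$$

By (3) and $Q\le Cr\ell^3$, short clients satisfy

$$
\frac{Qw_k(T_k+\tau^2)}{\mu^2T_k^2}\le\frac{C\ell^3}N,\qquad\text{and hence}\qquad Qw_k\le\frac{C\ell^3d}N. \tag{S7}
$$

Matrix Bernstein over the indices $(j_k)$, with $b,v\le C\ell^3d/N$, gives w.h.p.

$$\Big\|\sum_kw_{kj}S_k-\bar S\Big\|\le C\ell^2\sqrt{d/N}.$$

In particular $\sum_kw_{kj}\le C$. All clients have $w_{kj}/T_k\le C\ell^3/N$. So Lemma 2, in dimension $(p+1)d$ and with diagonal $\Omega$, gives the same bound for $\widehat S_j-\sum_kw_{kj}S_k$.

By (S7), the first sum in (S6) is at most $C\ell^6I/N$. The same holds for the second, because long clients have $v_3^2/T_k^2\le C\ell^6/N_k$.

Set $\lambda=C\ell^{7/2}\sqrt{d/N}$. By hypothesis, $\lambda$ is at most a small constant. W.h.p., for all $j$,

$$
\|\widehat S_j-\bar S\|\le\lambda,\qquad\|g_j\|\le\lambda. \tag{S8}
$$

Also, for any vector $q$ that is conditionally independent of $g_j$, w.h.p. $|q^\top g_j|\le\|q\|\lambda/\sqrt d$.

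**Part IV (One search).** Condition on the data, on $(j_k)$ and on the earlier searches. Let $B=(I-P)\bar C$ and $\beta=\|B\|$. We claim that if $\beta\ge C\ell\lambda$, then w.h.p. the search returns $u$ with

$$\|B^\top u\|\ge\beta/20. \tag{S9}$$

A run has the form $\nu_ix_i=B_ix_{i-1}+g_i'$. Here $B_i$ is within $\lambda$ of $B$ for odd $i$ and of $B^\top$ for even $i$, and $g_i'$ is a projection of the noise. Under the conditioning, the $B_i$ are fixed.

Let $q_{2n_0}$ be a top right singular vector of $B$, and define $q_{i-1}=B_i^\top q_i/\beta$. Each $q_i$ is within $(1+\lambda/\beta)^{2n_0}-1\le1/2$ of a unit vector. The $q_i$ do not depend on $x_0$ or on the noise of the run. So w.h.p. the numbers $\alpha_i=|q_i^\top x_i|\le3/2$ satisfy

$$
\nu_i\alpha_i\ge\beta\alpha_{i-1}-2\lambda/\sqrt d .
$$

With probability at least $1-2^{-n_0}$, some run has $\alpha_0\ge c/\sqrt d$. In that run, $\nu_i\alpha_i\ge\beta\alpha_{i-1}/2$ as long as $\alpha_{i-1}\ge c/\sqrt d$. Always $\nu_i\le\beta+2\lambda\le2\beta$.

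Suppose all odd steps of this run had $\nu_i\le\beta/16$. Then each odd step would multiply $\alpha$ by at least $8$, and each even step by at least $1/4$. This gives $\alpha_{2n_0}\ge2^{n_0}c/\sqrt d>3/2$, a contradiction.

The selected step therefore has $\nu_i>\beta/16$. For it,

$$\|B^\top u\|\ge u^\top Bx_{i-1}\ge\nu_i-2\lambda,$$

which proves (S9).

**Part V (Final bound).** Let $C_1=\mathrm{SVD}_{2r}(\bar C)$ and $\gamma=\|\bar C-C_1\|$, so $\gamma\le CH/\sqrt r$ by (S1). While $\beta\ge C(\ell\lambda+\gamma)$, (S9) gives

$$\|C_1^\top u\|\ge\beta/40\ge\|(I-P)C_1\|_{\rm F}/(80\sqrt{2r}).$$

Since $Pu=0$, the update of $P$ lowers $\|(I-P)C_1\|_{\rm F}^2$ by $\|C_1^\top u\|^2$. It therefore multiplies this quantity by at most $1-c/r$. The initial value is at most $Cr$, so $rn_0$ such updates bring it below $1/T\le\lambda^2$. Also, $\beta$ never increases, and it vanishes after $d$ searches. In all cases the final $P$ satisfies

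$$\|(I-P)\bar A\|\le C(\ell\lambda+\gamma).$$

In step 2 of the algorithm, let $e=\|b-\bar A^\top u\|$. By (S8), one iteration replaces $e$ by at most $(1-L^{-6})e+C\lambda(1+e)$. Since $\lambda$ is small, $\|b_u-\bar A^\top u\|\le C\lambda$ after $n_0$ iterations. Consequently,

$$\Big\|\sum_uub_u^\top-P\bar A\Big\|_{\rm F}\le C\sqrt{r\ell}\,\lambda .$$

Together with (S1), the last two displays give $\|\sum_uub_u^\top-A_0\|_{(r)}\le C(\sqrt r\,\ell\lambda+H)$. Apply (S2). ∎

### Proof of Theorem 3

**Part I (Heterogeneity).** Let $D$ have $\lfloor r\wedge s_q\zeta^{-q}\rfloor$ entries equal to $\zeta$ on the diagonal of its first lag, and zeros elsewhere. The parameters $(A_0,\Delta_k)=(D,0)$ and $(0,D)$ belong to $\mathcal P$ and generate the same data. Hence $\mathcal R\ge\|D\|_{\rm F}^2/4\ge H^2/8$.

**Part II (A submodel and its neighbors).** Let $r'=r\wedge\lfloor d/2\rfloor$ and $d'=d-r'$. Split the coordinates into blocks of sizes $r'$ and $d'$, so that the second block contains a sensitive coordinate vector $e$. Take $\Delta_k=0$ and, suppressing $k$,

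$$
y_t=\begin{pmatrix}\sum_{j=1}^p\Theta_ju_{t-j}+\eta_t\\ u_t\end{pmatrix},\qquad\begin{pmatrix}\eta_t\\u_t\end{pmatrix}\sim\mathcal N(0,I_d),\qquad\sum_j\|\Theta_j\|\le1 .
$$

The lag matrices satisfy $A_iA_j=0$, so $\Psi_j=A_j$ for $1\le j\le p$ and $\Psi_j=0$ for $j>p$. The submodel therefore lies in $\mathcal P$.

Let $b_1,\dots,b_p\perp e$ span at most $r$ dimensions, with $\sum_j\|b_j\|\le\Gamma$. The lag matrices $b_je^\top/\Gamma$ are allowed in $\mathcal P$ for the same reason. With $v=\Gamma e$, they give a neighbor that adds $\Gamma e$ at time $t_0$ and $b_j$ at time $t_0+j$. The zero matrix with $v=-\Gamma e$ then removes the first change. So two neighbor steps add $b_1,\dots,b_p$ at consecutive times.

A shift of one $\eta_t$ of norm at most $\Gamma$ thus takes two steps. A shift of one $u_t$ by $b$, with $\|b\|\le\Gamma$, takes five:

- one for the component of $b$ along $e$;
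- two for its orthogonal component;
- two for the responses $\Theta_1b,\dots,\Theta_pb$.

By group privacy, the hypothesis of Lemma 5 holds for $\xi=\eta_t$ and for $\xi=u_t$. Here $M$ is the transcript and $V$ consists of all other innovations of all clients.

**Part III (Reduction to Fisher information).** Write $\Theta=[\Theta_1,\dots,\Theta_p]$. From now on $x_t$ denotes $(u_{t-1}^\top,\dots,u_{t-p}^\top)^\top$. Augment each client's data by $u_{1-2p},\dots,u_{-p}$. The score of client $k$ is then

$$U_k=\sum_{t=1-p}^{T_k}\eta_tx_t^\top .$$

At a fixed $\Theta$, define $\mathcal J_k=\mathbb E\|\mathbb E(U_k\mid M)\|_{\rm F}^2$.

The clients' data and private randomness are independent across clients. They remain so given $M$, because conditioning on one more message affects only its sender. Hence, for $k\ne l$,

$$\mathbb E\langle\mathbb E(U_k\mid M),\mathbb E(U_l\mid M)\rangle=\mathbb E\langle U_k,U_l\rangle=0.$$

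So the Fisher information of $M$ has trace $\sum_k\mathcal J_k$.

Give the $\Theta_j$ independent priors with density proportional to

$$\exp\{-\|\Theta_j\|_{\rm F}^2/(2a^2)\}\;\psi(2p\|\Theta_j\|)^2,\qquad \psi(x)=1\wedge(2-x)_+,\qquad a=\frac1{8p\sqrt d}.$$

This prior $\pi$ is supported in the submodel. Under the Gaussian factor alone, $\mathbb E\|\Theta_j\|\le2a\sqrt d$, so $\psi=1$ with probability at least $1/2$. The cutoff is $2p$-Lipschitz in Frobenius norm. Therefore $\mathbb E_\pi\|\nabla\log\pi\|_{\rm F}^2\le Cm_0p^2d$, where $m_0=r'pd'\asymp rpd$.

We may assume that the estimator is bounded. Integration by parts gives

$$\mathbb E\Big\langle\widehat\Theta-\Theta,\ \nabla\log\pi+\sum_kU_k\Big\rangle=m_0 .$$

Conditioning on $(\Theta,M)$ and applying Cauchy–Schwarz yields the van Trees inequality (Gill and Levit, 1995):

$$
\mathbb E\|\widehat\Theta-\Theta\|_{\rm F}^2\ge\frac{m_0^2}{\sup_\Theta\sum_k\mathcal J_k+Cm_0p^2d}. \tag{S10}
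$$

It remains to prove $\mathcal J_k\le Crpd\,N_k(\Gamma^2\wedge r,\varepsilon)$.

**Part IV (Information from one client).** Fix $k$ and $\Theta$. Write $\mathcal J=\mathcal J_k$ and $B=[B_1,\dots,B_p]=\mathbb E(U_k\mid M)$. Then

$$\mathcal J=\sum_t\mathbb E\,\eta_t^\top Bx_t,\qquad \mathcal J\le\mathbb E\|U_k\|_{\rm F}^2\le2T_krpd .$$

Jensen's and Minkowski's inequalities give $(\mathbb E\|B\|_{\rm F}^8)^{1/8}\le CT_k\sqrt{rpd}\le Ce^\ell$.

Apply Lemma 5 with $\xi=\eta_t$, $\phi=Bx_t$, $b=\|Bx_t\|$ and $\gamma=0$. Summing over $t$,

$$
\mathcal J\le C\varepsilon\beta_r\sum_t\mathbb E\|Bx_t\|+Ce^{-2\ell}. \tag{S11}
$$

The matrix $B$ depends on $x_t$ through the transcript. We bound $\mathbb E\|Bx_t\|$ in two ways.

*First bound.* Let $X$ have rows $x_t^\top$. Extend $u_{1-2p},\dots,u_{T_k}$ by zeros and let $E_h=\sum_tu_tu_{t-h}^\top$. Then $X^\top X$ is dominated, in the positive semidefinite order, by a principal submatrix of $\mathcal T(E_0,\dots,E_p)$. The mean of this matrix is at most $3T_kI$. Apply Lemmas 2 and 3 with $\|\Omega\|_{\rm F}^2\le6pT_k$ and $\|\Omega\|\le2p$, and integrate the tail. Since $\log p\le d$, this gives $\mathbb E\|X\|^2\le C(T_k+pd)$. Hence

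$$
\sum_t\mathbb E\|Bx_t\|\le\sqrt{2T_k}\;\mathbb E(\|B\|_{\rm F}\|X\|)\le CT_k\sqrt{\mathcal J(1+pd/T_k)}. \tag{S12}
$$

*Second bound.* Let $g=(\|Bx_t\|^2+\|B\|_{\rm F}^2)^{1/2}$. For fixed $B$ it is convex in $u_{t-j}$, with gradient $\phi_j=B_j^\top Bx_t/g$. All ratios are read as $0$ when $B=0$. We have

$$\|\phi_j\|\le\|B_j\|_{\rm F},\qquad \mathrm{div}\,\phi_j\le\|B_j\|_{\rm F}^2/\|B\|_{\rm F},$$

and

$$g=\frac{\|B\|_{\rm F}^2}g+\sum_ju_{t-j}^\top\phi_j\le\|B\|_{\rm F}+\sum_ju_{t-j}^\top\phi_j .$$

Apply Lemma 5 to each $u_{t-j}$. Using $\sum_j\|B_j\|_{\rm F}\le\sqrt p\,\|B\|_{\rm F}$ and $\beta_{d'}\le2\sqrt d/\Gamma$,

$$
\mathbb E\|Bx_t\|\le\mathbb Eg\le C\big(1+\varepsilon\sqrt{pd}/\Gamma\big)\sqrt{\mathcal J}+Cpd\,e^{-4\ell}. \tag{S13}
$$

Put $\Lambda=\min\{pd,\;T_k+\Gamma^2/\varepsilon^2\}$. Substitute the better of (S12) and (S13) into (S11). Since $e^{-\ell}\le\varepsilon$,

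$$
\mathcal J\le C\varepsilon\beta_rT_k\sqrt{\mathcal J\,pd/\Lambda}+C\varepsilon^2 .
$$

Now $1\le\beta_r^2\le4r/(\Gamma^2\wedge r)$, so

$$\mathcal J\le Crpd\,\frac{\varepsilon^2T_k^2}{(\Gamma^2\wedge r)\Lambda}.$$

Together with $\mathcal J\le2T_krpd$, this is the required bound. Combining (S10) with Part I proves the first statement.

Finally, suppose only $t_0\ge1$ is protected. The argument still applies to all terms with $t\ge p+2$. By Cauchy–Schwarz, the other $2p+1$ terms contribute at most $\{\mathcal J(2p+1)rpd\}^{1/2}$. This replaces $N_k$ by $N_k+p$. ∎

### Proof of Corollary 1

The ratio $N(a,\varepsilon)/N(a,\mu)$ lies between $1$ and $C\log^2(1/\delta)$, and $\ell\le\log(1/\delta)$.

For the upper bound, use Theorem 1 if $\Gamma^2\le r$ and Theorem 2 otherwise. Then cap the singular values of the output at $L+1$. Since $\|A_0\|\le L+1$, capping does not increase the error, and the failure event contributes at most $Cr/T$ to the risk. If the sample size condition of the theorem fails, output $0$, which has risk at most $Cr$.

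For the lower bound, use Theorem 3 at radius $\Gamma\wedge\sqrt d$. This weakens the privacy constraint and changes (3) by at most a factor $p$. ∎

### Proof of Proposition 1

Use the submodel above and put $n=T_k$. Let $b_1,\dots,b_{n-1}\perp e$ be arbitrary. Since $n\le d/2$, there are orthonormal vectors $f_0=e,f_1,\dots,f_{n-1}$ orthogonal to every $b_i$. Set

$$
A=\sum_{i=1}^{n-1}\big(\rho f_i+\kappa^{-1}\rho^{1-i}b_i\big)f_{i-1}^\top,\qquad\text{so that}\qquad A^i(\kappa e)=\kappa\rho^if_i+b_i\quad(1\le i<n).
$$

Take $\rho$ small and then $\kappa$ large. Because $q>0$, the matrix $A$ is then an allowed deviation with $A_0=0$. So is the matrix obtained by setting all $b_i=0$. Use these two matrices at $t_0=1$, with $v=\kappa e$ and $v=-\kappa e$ respectively. The two steps add $b_i$ at time $i+1$ and change nothing else.

Thus resampling all of $\eta_2,\dots,\eta_n$ gives $(2\varepsilon,4\delta)$-close transcripts. Let $F=\sum_{t\ge2}\eta_t^\top Bx_t$. When $M$ is generated from the resampled series, these $\eta_t$ are independent of $(M,X)$. Under that law, $F$ has mean zero and

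$$\mathbb E|F|\le\mathbb E(\|B\|_{\rm F}\|X\|)\le C\sqrt{\mathcal Jd}.$$

Under both laws $\mathbb EF^2\le Ce^{4\ell}$. Lemma 4 therefore bounds the actual mean of $F$ by $C\sqrt{\mathcal Jd}+C$. The terms $t=0,1$ contribute at most $\sqrt{2rd\,\mathcal J}$ to $\mathcal J$. Hence $\mathcal J\le Crd$, and (S10) gives the result. ∎

## S.4 Proofs of Primary Lemmas

**Proof of Lemma 2.** Fix unit vectors $v,v'\in\mathbb C^d$. The map $\xi\mapsto(v^\dagger Y_a)_a$ has norm at most $C$. So $\sum_{a,b}\Omega_{ab}\,v^\dagger Y_aY_b^\dagger v'$ is a quadratic form in $\xi$, whose matrix has Frobenius norm at most $C\|\Omega\|_{\rm F}$ and operator norm at most $C\|\Omega\|$.

Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to its real and imaginary parts. With probability at least $1-4e^{-t}$, the form deviates from its mean by at most $C(\|\Omega\|_{\rm F}\sqrt t+\|\Omega\|t)$. Infinitely many coordinates are handled by truncation and $L^2$ convergence. Take $t=C(d+u)$ and a union bound over two $1/4$-nets, each of size at most $9^{2d}$. ∎

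**Proof of Lemma 3.** Let $m$ be the supremum of $\|\sum_hE_he^{ih\omega}\|$ over all $\omega$. The upper triangular block Toeplitz matrix formed from the $E_h$ is a compression of a convolution operator of norm $m$. Also $\|E_0\|\le m$. Hence $\|\mathcal T\|\le3m$.

By Bernstein's inequality for trigonometric polynomials, the derivative in $\omega$ has norm at most $pm$. The maximum over the grid is therefore at least $(1-\pi/8)m\ge m/2$. ∎

**Proof of Lemma 4.** Densities with respect to a common measure satisfy

$$|p_1-p_0|\le(e^{\varepsilon'}-1)p_0+(p_1-e^{\varepsilon'}p_0)_++(p_0-e^{\varepsilon'}p_1)_+ .$$

The last two terms each have mass at most $\delta'$, and they are bounded by $p_1$ and $p_0$ respectively. Integrate against $|F|$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma 5.** Let $w\sim\mathcal N(0,I_a)$ be independent of $(\xi,V)$. Put

$$\kappa=1/(8\beta_a),\qquad \xi_0=\sqrt{1-\kappa^2}\,\xi,\qquad \xi'=\xi_0+\kappa w .$$

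The coordinates of $\xi'-\xi$ are i.i.d. Gaussian with variance at most $2\kappa^2$. Since $\Gamma^2\ge\ell$, with probability at least $1-e^{-10\ell}$,

$$\|\xi'-\xi\|\le\sqrt2\,\kappa(\sqrt a+\sqrt{20\ell})\le\Gamma .$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(\xi,w,V,M)$ when $M$ is drawn with input $(\xi,V)$ and $(\xi',V)$ respectively. They are $(5\varepsilon,Ce^{-10\ell})$-close, and $(V,M)$ has its original law under both. Let $F=w^\top\phi(\xi',V,M)$.

Under $\mathbb P_1$, we have $\mathbb E_1(w\mid\xi',V,M)=\kappa\xi'$. Therefore

$$\mathbb E_1F=\kappa\,\mathbb E\,\xi^\top\phi(\xi,V,M).$$

Under $\mathbb P_0$, $w$ is independent of $(\xi,V,M)$. Gaussian integration by parts in $w$ gives $\mathbb E_0F\le\kappa\,\mathbb E\gamma$. Now write

$$
F=w^\top\phi(\xi_0,V,M)+w^\top\{\phi(\xi_0+\kappa w,V,M)-\phi(\xi_0,V,M)\}.
$$

The first term has mean zero and absolute mean at most $\mathbb Eb$. The second is nonnegative by convexity, and its mean is $\mathbb E_0F$. Hence

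$$\mathbb E_0|F|\le\mathbb Eb+\kappa\,\mathbb E\gamma .$$

Finally, $|F|\le\|w\|\,b$ gives $\mathbb EF^2\le2a(\mathbb Eb^4)^{1/2}$ under both laws. Apply Lemma 4, divide by $\kappa$, and use $\beta_a\sqrt a\le2a$. ∎
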